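\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Forced}{\mathrm{Forced}}
\newcommand{\sh}{\mathrm{sh}}

\title{How Many Orders Does Derandomized PPSZ Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derandomizations of PPSZ for Unique $k$-SAT by Rolf and by Liu fix a set of variable orders before reading the formula, and then try them all. We ask what worst-case savings the best set of $m$ orders achieves. For every fixed $k\ge3$ the answer is a staircase: the savings tend to $0$ for $m\le\log\log n$, to $2^{1-k}$ for $\log\log n\ll m\ll\log n$, and to the PPSZ constant $\lambda_k$ for $\log n\ll m\le 2^{o(n)}$. This holds for every inference rule between implication by $\omega(1)$ clauses and resolution of width $\sqrt n$.

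For the last step we construct formulas on which the original analysis of PPSZ is tight, up to any fixed error, for all but an exponentially small fraction of the orders, even with resolution of small linear width. Hence a derandomization of this type with sub-exponentially many orders is, in the worst case, exponentially slower than randomized PPSZ.
\end{abstract}

\section{Introduction}

The PPSZ algorithm \cite{PPSZ} assigns the $n$ variables of a $k$-CNF in random order. A variable is \emph{forced} if an inference rule finds its value, and is guessed otherwise. If the formula has exactly one solution, the expected fraction of forced variables is at least $\lambda_k-o(1)$, where
\[
\lambda_k=\sum_{j\ge1}\frac1{j(kj-j+1)} .
\]
Here $\lambda_3\approx0.6137$, and $\lambda_k\sim\pi^2/(6k)$ for large $k$.

Rolf \cite{Rolf} and Liu \cite{Liu} remove the randomness by building a set $\Sigma$ of orders from the variable set alone. Their algorithms try every order in $\Sigma$ with longer and longer strings of guesses. If the best order in $\Sigma$ forces $sn$ variables and $|\Sigma|=2^{o(n)}$, the running time is $2^{(1-s)n+o(n)}$. We call $s$ the \emph{savings}. Rolf approaches savings $\lambda_k$ with polynomially many orders. Liu obtains $n^{O(\log n)}$ orders by hashing, and his framework allows any \emph{enumerable} set, meaning one that can be listed in time $2^{o(n)}$.

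How do the savings depend on $|\Sigma|$? A much smaller set might do as well. A larger one might do better, since Scheder \cite{Scheder} proved that randomized PPSZ has savings strictly above $\lambda_k$ (see also \cite{JC} for $k=3$). The known hard instances do not decide this. They limit the savings to about $2/k$ for implication by few clauses \cite{PST} and for resolution of width $O(\sqrt{\log\log n})$ \cite{ST}, and to $O(\log k/k)$ for resolution of linear width \cite{PST}. Those bounds hold for every order, so they cannot see the size of $\Sigma$.

Small sets of orders have also been studied in combinatorics. Making each element of each $k$-set last in some order takes $\Theta(\log\log n)$ orders, and inducing all $k!$ patterns takes $\Theta(\log n)$ \cite{Spencer}. Gir\~ao, Michel and Tamitegama \cite{GMT} study the requirements in between. The same two scales appear for PPSZ, and we find the exact savings on both sides of each.

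\subsection{Techniques and Main Result}

Let $s(n,m)$ be the largest savings that a set of at most $m$ orders guarantees on all uniquely satisfiable $k$-CNFs on $n$ variables. The inference rule may be any \emph{admissible} one, that is, at least as strong as implication by $\omega(1)$ clauses and at most as strong as resolution of width $\sqrt n$. The rule of \cite{Liu} is admissible. Formal definitions are in \S\ref{sec:pre}, and logarithms have base two.

\begin{theorem}[Main Result]\label{thm:main}
Fix $k\ge3$, an admissible rule and $\eps>0$. There are constants $c,C>0$ such that for all large $n$:
\begin{enumerate}
\item $s(n,m)\le\eps$ if $m\le\log\log n$;
\item $|s(n,m)-2^{1-k}|\le\eps$ if $C\log\log n\le m\le c\log n$;
\item $|s(n,m)-\lambda_k|\le\eps$ if $C\log n\le m\le 2^{cn}$.
\end{enumerate}
Sets attaining the lower bounds in parts 2 and 3 can be constructed in polynomial time.
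\end{theorem}

For $3$-SAT the three levels are $0$, $1/4$ and $0.6137\ldots$. The small sets are obtained by routine use of known tools (\S\ref{sec:small}). Our contribution is the matching hard formulas. The top level follows from a statement about random orders.

\begin{theorem}\label{thm:typical}
For every $k\ge3$ and $\eps>0$ there is $c>0$ such that, for all large $n$, some uniquely satisfiable $k$-CNF on $n$ variables has the following property. For all but a $2^{-cn}$ fraction of the orders, resolution of width $cn$ forces at most $(\lambda_k+\eps)n$ variables.
\end{theorem}

So any worst-case gain over $\lambda_k$, including that of \cite{Scheder}, has to come from exponentially rare orders, whatever sublinear width is allowed.

In the formula of Theorem~\ref{thm:typical}, almost every variable is the root of a deep $(k-1)$-ary tree of implications. The trees lead into a small \emph{core}, which makes the solution unique and is hard for resolution. The difficulty is that the core is assigned along with everything else. It must stay hard until nearly a fraction $(k-2)/(k-1)$ of its variables is known, which is the point where the analysis of \cite{PPSZ} starts to force almost every variable of any uniquely satisfiable $k$-CNF. We achieve this by encoding an expanding linear system redundantly, with gadgets that work whenever percolation on the tree is supercritical (\S\ref{sec:enum}).

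Against $o(\log n)$ orders, we arrange the variables in nested blocks that no order interleaves, and let implications run into smaller and smaller blocks. A variable can then be forced only if it comes last in its own clause (\S\ref{sec:few}). This also describes the first transition. For $d\ge k-1$, let $\gamma(m,d)$ be the largest $\gamma$ such that some distribution on at most $m$ vectors of $\{0,1\}^d$ shows each pattern on each $k-1$ coordinates with probability at least $\gamma$.

\begin{theorem}\label{thm:window}
For every $k\ge3$, every admissible rule and every constant $\kappa>0$,
\[
\limsup_{n\to\infty}s(n,\lfloor\kappa\log\log n\rfloor)=\limsup_{d\to\infty}\gamma(\lfloor\kappa\log d\rfloor,d).
\]
For $k=3$, the savings with $\lfloor\kappa\log\log n\rfloor$ orders tend to $0$ if $\kappa\le1$, and exceed a positive constant for all large $n$ if $\kappa>1$.
\end{theorem}

All our bounds concern sets chosen before the formula. We do not determine the shape of the transitions at $m=\Theta(\log n)$ and $m=2^{\Theta(n)}$.

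\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Fix $k\ge3$, and put $D=k-1$ and $\lambda=\lambda_k$. Constants may depend on $k$. A $k$-CNF has at most $k$ literals per clause, and is \emph{unique} if it has exactly one solution. We write $u\to v_1\vee\dots\vee v_j$ for the clause $\bar u\vee v_1\vee\dots\vee v_j$. The \emph{width} of a resolution refutation is the size of its largest clause. Assigning variables never increases the width needed to refute a formula.

\subsection{The Derandomized PPSZ Algorithm}

Let $F$ be a unique $k$-CNF on a set $V$ of $n$ variables, with solution $\alpha$. For an order $\sigma$ on $V$ and $x\in V$, let $F_{\sigma,x}$ be $F$ with all variables before $x$ set according to $\alpha$.

\begin{definition}
The variable $x$ is \emph{$\tau$-implied} under $\sigma$ if at most $\tau$ clauses of $F_{\sigma,x}$ imply $x=\alpha(x)$. It is \emph{$w$-refutable} under $\sigma$ if $F_{\sigma,x}$ with $x=1-\alpha(x)$ has a resolution refutation of width at most $w$. An inference rule is \emph{admissible} if it forces all $\tau(n)$-implied variables, for some $\tau(n)\to\infty$, and forces only $\sqrt n$-refutable variables.
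\end{definition}

A $\tau$-implied variable is $k\tau$-refutable. Thus $\tau$-implication \cite{Hertli} is admissible for $1\ll\tau\le\sqrt n/k$, which covers the choice $\tau=\log n$ in \cite{Liu}. In Theorem~\ref{thm:typical}, the variables counted are the $cn$-refutable ones.

Let $\Forced(F,\sigma)$ be the number of variables that the rule forces under $\sigma$. In round $i$, the algorithm $\mathsf{dPPSZ}(F,\Sigma)$ of \cite{Liu} runs PPSZ with every $\sigma\in\Sigma$ and every string of $i$ guesses. It stops in round $n-\max_{\sigma\in\Sigma}\Forced(F,\sigma)+O(1)$. Accordingly,
\[
s(n,m)=\max_{1\le|\Sigma|\le m}\ \min_{F}\ \max_{\sigma\in\Sigma}\ \frac{\Forced(F,\sigma)}n,
\]
where $F$ ranges over the unique $k$-CNFs on $V$. This is non-decreasing in $m$.

Let $q(p)$ be the survival probability of the Galton--Watson process with offspring law $\mathrm{Bin}(D,p)$. It is positive exactly when $p>1/D$. We use two published results.

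\begin{lemma}[\cite{PPSZ}; see (2) and Lemmas 3.2 and 3.11 in \cite{Scheder}]\label{lem:ppsz}
We have $\int_0^1q(1-r)\,dr=1-\lambda$. Moreover, for every $\eps>0$ there is $K$ with the following property. For each variable $x$ of a unique $k$-CNF there are a set $T\ni x$ of at most $K$ variables and a fraction at least $\lambda-\eps$ of the orders on $T$, such that $x$ is $K$-implied whenever $\sigma$ induces one of these orders.
\end{lemma}

\begin{lemma}[\cite{NN}]\label{lem:nn}
For fixed $t$ and $\eps>0$, one can construct in time $\mathrm{poly}(d)$ a multiset of $O(\log d)$ vectors in $\{0,1\}^d$ whose projection to any $t$ coordinates is within statistical distance $\eps$ of uniform.
\end{lemma}

\section{Small Permutation Sets}\label{sec:small}

This section proves the lower bounds in Theorem~\ref{thm:main}. The first uses the lexicographic orders of Hajnal and Spencer \cite{Spencer}.

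\begin{lemma}\label{lem:lex}
For large $n$ we have $s(n,m)\ge\gamma(m,\lceil\log n\rceil)$. For fixed $\eps>0$, a set of $O(\log\log n)$ orders with savings at least $2^{1-k}-\eps$ can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Name the variables by distinct strings in $\{0,1\}^d$, where $d=\lceil\log n\rceil$. For $b\in\{0,1\}^d$, let $\sigma_b$ sort the variables $x$ lexicographically by $x\oplus b$. Then $x$ follows $y$ if and only if $b_i\ne x_i$ at the first coordinate $i$ where $x$ and $y$ differ.

Flipping $x$ in the solution falsifies some clause, and $x$ is $1$-implied if it comes last in that clause. It does so whenever $b$ shows a particular pattern on at most $k-1$ coordinates. Draw $b$ from a distribution attaining $\gamma(m,d)$. The expected number of forced variables is at least $\gamma(m,d)n$, so some order in the support forces that many. For the second claim, draw $b$ from the multiset of Lemma~\ref{lem:nn} with $t=k-1$.
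\end{proof}

\begin{lemma}\label{lem:log}
For fixed $\eps>0$, a set of $O(\log n)$ orders with savings at least $\lambda-3\eps$, for large $n$, can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Take $K$ from Lemma~\ref{lem:ppsz} and a constant $b$ with $2^b\ge K^2/\eps$. Give each variable a $b$-bit key and sort by keys, breaking ties by name. With uniform independent keys, any $K$ variables have a tie with probability at most $\eps$, and their order is uniform given that there is none. Now draw the $bn$ key bits from the multiset of Lemma~\ref{lem:nn} with $t=bK$. Each variable is $K$-implied with probability at least $\lambda-3\eps$, and we average as before.
\end{proof}

\section{Hard Formulas for the Enumerable Case}\label{sec:enum}

In this section we prove Theorem~\ref{thm:typical}, with a formula whose solution is all zero. We first record two consequences.

\begin{corollary}\label{cor:top}
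For every $\eps>0$ there is $c>0$ such that $s(n,m)\le\lambda+\eps$ for all large $n$ and $m<2^{cn}$.
\end{corollary}
\begin{proof}
Given $\Sigma$, rename the variables of the formula of Theorem~\ref{thm:typical} by a uniformly random permutation. Each $\sigma\in\Sigma$ then acts as a uniformly random order. By a union bound, under some renaming no $\sigma\in\Sigma$ is exceptional. Finally, $\sqrt n\le cn$.
\end{proof}

With Lemma~\ref{lem:log}, this gives part 3 of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:anchor}
There is $c_0>0$ such that, for all large $n$, some $k$-CNF on $n$ variables has zero as its only solution and has a variable, its \emph{anchor}, such that refuting the formula with the anchor set to $1$ needs width more than $c_0n$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:typical} with $\eps<1-\lambda$, and take a variable that is not $cn$-refutable under some order. Leaving the earlier variables unassigned cannot decrease the width.
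\end{proof}

\subsection{An Expanding Linear System}

Consider homogeneous equations over $\mathbb F_2$ in unknowns $z_y$, $y\in[N]$. We write $y\in e$ if $z_y$ occurs in the equation $e$. For a set $I$ of equations, $\partial I$ is the set of indices that lie in exactly one of them.

\begin{lemma}\label{lem:system}
There is $\eta>0$ such that, for all large $N$, some system of $N$ equations has these properties.
\begin{enumerate}
\item Each equation has at most $9$ indices, and each index lies in between $1$ and $9$ equations.
\item $|\partial I|\ge2|I|$ whenever $|I|\le\eta N$.
\item For some set $J_0$ of at most $\log(N+1)$ indices, zero is the only solution that vanishes on $J_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For some $\eta>0$ and all large $N$, there is an $8$-regular bipartite graph on $N+N$ vertices in which each set $I$ of at most $\eta N$ left vertices has at least $6|I|$ neighbors; a random one will do \cite{HLW}. At least $2\cdot6|I|-8|I|=4|I|$ of these neighbors have exactly one edge to $I$. Let $B$ be the biadjacency matrix.

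Following \cite[Lemma 4.5]{PST}, add a random permutation matrix $P$. A vector $z$ of weight $j$ satisfies $Pz=Bz$ with probability at most $1/\binom Nj$. So for some $P$ the kernel of $B+P$ has at most $N+1$ elements, which gives property 3. Adding $P$ changes one entry in each row and column, which gives properties 1 and 2.
\end{proof}

Fix such a system. The next lemma says that it stays hard after a few unknowns are revealed, under any local encoding. The proof combines the usual closure argument for expanders with the width argument of Ben-Sasson and Wigderson \cite{BW}.

\begin{lemma}\label{lem:width}
Every $J\subseteq[N]$ with $|J|\le\eta N/2$ has a superset $\bar J$ of size at most $10|J|$ with the following property. Let $y_0\notin\bar J$, and let $\Omega$ be the set of $z\in\{0,1\}^N$ that vanish on $\bar J$ and have $z_{y_0}=1$. Let $H$ be a CNF and let $g$ map $\Omega$ to assignments of $H$. Suppose that
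\begin{enumerate}
\item the value of each variable under $g(z)$ is a function of at most $9$ coordinates of $z$, and
\item for each clause of $H$ there is an equation such that $g(z)$ satisfies the clause whenever $z\in\Omega$ satisfies the equation.
\end{enumerate}
Then $H$ has no resolution refutation of width at most $\eta N/36$.
\end{lemma}
\begin{proof}
Let $I_0$ be a largest set of at most $\eta N$ equations with $|\partial I_0\setminus J|\le|I_0|$. Expansion gives $|I_0|\le|J|$. Let $\bar J$ consist of $J$ and all indices in equations of $I_0$. If $I$ is nonempty, disjoint from $I_0$ and of size at most $\eta N/2$, then by maximality
\[
|I|+|I_0|<|\partial(I\cup I_0)\setminus J|\le|\partial I\setminus\bar J|+|I_0| .
\]
Hence $\partial I$ has at least $|I|$ indices outside $\bar J\cup\{y_0\}$.

For a clause $C$ in a refutation of $H$, let $\mu(C)$ be the least size of a set $I$ of equations such that $g(z)$ satisfies $C$ for every $z\in\Omega$ satisfying $I$. Clauses of $H$ have $\mu\le1$, and $\mu$ is subadditive along resolution steps. We claim that
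\begin{equation}\label{eq:mu}
\mu(C)\le\eta N/2\quad\Longrightarrow\quad 9|C|\ge\mu(C).
\end{equation}
Take a smallest $I$ for $C$. It is disjoint from $I_0$, whose equations hold throughout $\Omega$. Let $y\in\partial I\setminus(\bar J\cup\{y_0\})$ lie in $e\in I$. By minimality, some $z\in\Omega$ satisfies $I\setminus\{e\}$ while $g(z)$ falsifies $C$. This $z$ violates $e$. Flipping $z_y$ satisfies all of $I$, and so changes a variable of $C$. There are at least $|I|$ such indices $y$, which proves (\ref{eq:mu}).

The empty clause has $\mu\ge1$, so (\ref{eq:mu}) shows that it has $\mu>\eta N/2$. The first clause of the refutation with $\mu>\eta N/4$ has $\mu\le\eta N/2$. By (\ref{eq:mu}) it has more than $\eta N/36$ literals.
\end{proof}

\subsection{The Formula}

We generate a uniformly random order by giving each variable $v$ an independent uniform \emph{placement} $\pi(v)\in[0,1]$ and sorting in ascending order.

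\begin{definition}
Let $W$ be a nonempty set of variables, and let $\ell\ge1$ be least with $D^\ell\ge|W|$. A \emph{funnel} of height $h\ge\ell$ into $W$ is a complete $D$-ary tree of height $h$. Its inner vertices are distinct variables outside $W$. Its leaves are labeled by variables of $W$, and every variable of $W$ occurs below every vertex of height $\ell$. Each inner vertex $v$ with children $v_1,\dots,v_D$ contributes the clause $v\to v_1\vee\dots\vee v_D$.

The funnel is \emph{open at $r$} if, for every $u\in W$, some path from the root to a leaf labeled $u$ has $\pi(v)>r$ at all its inner vertices $v$ other than the root.
\end{definition}

\begin{lemma}\label{lem:funnel}
Fix $|W|$ and $r\in[0,1)$. A funnel of height $h$ into $W$ is open at $r$ with probability at least $q(1-r)-o(1)$ as $h\to\infty$.
\end{lemma}
\begin{proof}
The vertices of height $\ell$ reached from the root through placements above $r$ form generation $h-\ell$ of a Galton--Watson process with offspring law $\mathrm{Bin}(D,1-r)$. With probability $q(1-r)$ this process survives, and then its generation sizes almost surely tend to infinity. Independently for each reached vertex, all inner vertices below it have placements above $r$ with probability at least $(1-r)^{D^\ell}$. One such vertex makes the funnel open.
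\end{proof}

Let $\eps>0$ be small. Choose constants in the following order. Put
\[
r_0=1-\frac1D-\eps,\qquad q_0=q(1-r_0)>0,\qquad
\theta=\Big(\frac{(1-r_0)q_0}2\Big)^{9\cdot2^9},\qquad
\delta=\min\Big\{\frac\eta6,\frac\eps{30}\Big\}.
\]
Choose $b$ with $(1-\theta)^b\le\delta$. By Lemma~\ref{lem:funnel}, choose $h$ such that a funnel of height $h$ into at most $9b$ variables is open at $r_0$ with probability at least $q_0/2$. Note that $\theta$ does not depend on $b$.

\paragraph{The core.}
Each $y\in[N]$ gets a \emph{bundle} $B_y$ of $b$ variables, whose disjunction will represent $z_y$. A \emph{transversal} is a nonempty set $U$ of variables from distinct bundles such that $S(U)=\{y:U\cap B_y\ne\emptyset\}$ is contained in some equation. The core consists of the following.
\begin{enumerate}
\item A variable $v_U$ for each transversal $U$, where $v_{\{u\}}=u$. If $|U|\ge2$, we pick some $u\in U$ and add the three clauses expressing $v_U=u\wedge v_{U\setminus\{u\}}$.
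\item For each equation $e$ and each transversal $U$ of odd size with $S(U)\subsetneq e$, a funnel of height $h$ with root $v_U$ into $\bigcup_{y\in e\setminus S(U)}B_y$. Its other inner vertices are new variables.
\item The unit clause $\bar v_U$ whenever $|U|$ is odd and $S(U)$ is the index set of an equation.
\item The unit clause $\bar u$ for every $u\in B_y$ with $y\in J_0$.
\end{enumerate}
The core has at most $C_0N$ variables, for a constant $C_0$ determined by $k$, $b$ and $h$.

\paragraph{The towers.}
Let $\ell\ge1$ be least with $D^\ell\ge b$, and let $L\ge\ell$ be a constant. Above each bundle $B_y$ we put a \emph{tower} of $LD^L$ new variables $(y,j,a)$, with $j\in[L]$ and $a\in[D]^L$. The symbol $(y,0,a)$ denotes a variable of $B_y$, given by a fixed surjective function of $(a_1,\dots,a_\ell)$. The clauses are
\[
(y,j,a)\ \to\ \bigvee\big\{(y,j-1,a'):a'\text{ agrees with }a\text{ outside coordinate }j\big\}.
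\]
For $j\ge\ell$, the variable $x=(y,j,a)$ and its descendants form a funnel of height $j$ into $B_y$. Call $x$ \emph{good} if $j\ge\ell$, $\pi(x)<r_0$, and this funnel is open at $\pi(x)$.

Let $X_y$ be the fraction of good variables in the tower above $B_y$. By Lemmas~\ref{lem:funnel} and~\ref{lem:ppsz} and Fatou's lemma,
\[
\liminf_{L\to\infty}\E X_y\ \ge\ \int_0^{r_0}q(1-r)\,dr\ \ge\ 1-\lambda-\eps .
\]
Fix $L$ so large that $\E X_y\ge1-\lambda-2\eps$ and $LD^L\ge2C_0/\eps$.

Given $n$, put $N=\lfloor n/(LD^L+C_0)\rfloor$. Let $F$ consist of the core, the towers, and negative unit clauses on enough further variables to bring the total to $n$. This is a $k$-CNF, and for large $n$ the towers hold at least $(1-\eps)n$ variables.

\begin{lemma}
Zero is the only solution of $F$.
\end{lemma}
\begin{proof}
Every clause has a negative literal, so zero is a solution. Given any solution, let $z_y$ be the disjunction of $B_y$. Suppose that $z$ violates an equation $e$. Then $S=\{y\in e:z_y=1\}$ has odd size, and $v_U=1$ for some $U$ with $S(U)=S$. If $S=e$, this contradicts item 3. Otherwise the funnel of item 2 has a leaf of value $1$, contradicting the definition of $S$.

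So $z$ solves the system and vanishes on $J_0$, and therefore $z=0$. All bundle variables and all $v_U$ are then $0$. Going up from the leaves, so are all funnel and tower variables.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:typical}}

We first find a copy of most of the linear system among the variables placed after $r_0$. Go through $y=1,\dots,N$ and try to select a \emph{representative} $u_y\in B_y$. A candidate $u\in B_y$ is acceptable if every transversal $U\ni u$ whose other members are earlier representatives satisfies
\begin{equation}\label{eq:rep}
\pi(v_U)>r_0,\quad\text{and all funnels rooted at $v_U$ are open at $r_0$.}
\end{equation}
Select the first acceptable candidate. If there is none, $y$ \emph{fails}. At the end, (\ref{eq:rep}) holds for every transversal made of representatives.

The test for one candidate involves at most $9\cdot2^9$ transversals and at most $9\cdot2^9$ funnels. These conditions depend on disjoint sets of placements. Different candidates also use disjoint placements, and none was examined at an earlier index. So, given the past, $y$ fails with probability at most $(1-\theta)^b\le\delta$.

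Let $J$ consist of $J_0$ and the failed indices. The $X_y$ are independent and lie in $[0,1]$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ we have
\begin{equation}\label{eq:event}
|J|\le3\delta N\qquad\text{and}\qquad\sum_yX_y\ge(1-\lambda-3\eps)N .
\end{equation}
Fix placements satisfying (\ref{eq:event}). Lemma~\ref{lem:width} applies to $J$ and gives $\bar J$ with $|\bar J|\le\eps N$.

\begin{lemma}\label{lem:good}
If $y_0\notin\bar J$, then no good variable $x$ in the tower above $B_{y_0}$ is $(\eta N/36)$-refutable.
\end{lemma}
\begin{proof}
Let $\Omega$ be as in Lemma~\ref{lem:width}. If $z\in\Omega$ and $z_y=1$, then $y\notin J$, so $y$ has a representative. For $z\in\Omega$ define an assignment $g(z)$ of $F$ as follows.
\begin{itemize}
\item Each representative $u_y$ gets the value $z_y$, and the other bundle variables get $0$. Each $v_U$ gets the conjunction of $U$.
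\item Consider a core funnel, belonging to $e$ and $U$, with $v_U=1$. Then $U$ is made of representatives, so the funnel is open at $r_0$. If some $y\in e\setminus S(U)$ has $z_y=1$, take the least such $y$. Give the value $1$ to the inner vertices of a path to $u_y$ that witnesses openness, fixed in advance for this funnel and $y$.
\item In the funnel of $x$, fix a path to $u_{y_0}$ that witnesses openness at $\pi(x)$. Give its inner vertices, including $x$, the value $1$.
\item All other variables get $0$.
\end{itemize}
By (\ref{eq:rep}) and $\pi(x)<r_0$, every variable of value $1$ other than $x$ comes after $x$. So $g(z)$ always extends the restriction that sets the variables before $x$ to $0$ and $x$ to $1$. Let $H$ be $F$ under this restriction.

Each value is a function of the coordinates of $z$ in a single equation. The clauses of items 1 and 4, the tower clauses and the padding clauses hold for every $z\in\Omega$. Now let $z$ satisfy $e$, and consider a clause of item 2 or 3 belonging to $e$ and $U$. It holds if $v_U=0$. If $v_U=1$, then $z$ is $1$ on the odd set $S(U)$, so some $y\in e\setminus S(U)$ has $z_y=1$. Thus we are in item 2, and the chosen path makes every clause of the funnel true. Lemma~\ref{lem:width} now applies to $H$.
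\end{proof}

By (\ref{eq:event}) and Lemma~\ref{lem:good}, at least
\[
(1-\lambda-4\eps)N\cdot LD^L\ \ge\ (1-\lambda-5\eps)n
\]
variables are not $(\eta N/36)$-refutable. Since $N=\Omega(n)$, replacing $\eps$ by $\eps/5$ proves Theorem~\ref{thm:typical}. \qed

\section{Hard Formulas for the Sub-logarithmic Case}\label{sec:few}

We reduce the remaining upper bounds to a game. A \emph{tree order} on $\{0,1\}^t$ is an order in which the strings with any given prefix form an interval. A \emph{choice} $\nu$ assigns to each $i\in\{0,1\}^t$ a nonempty set $\nu(i)$ of at most $k-1$ other strings. The \emph{score} of an order against $\nu$ is the fraction of strings $i$ that follow all of $\nu(i)$. Say that $(m,t)$ \emph{can be held to} $\beta$ if, for any $m$ tree orders on $\{0,1\}^t$, some random choice gives each of them expected score at most $\beta$.

\begin{lemma}\label{lem:reduce}
Fix an integer $L\ge1$. If $(m,t)$ can be held to $\beta$ and $(m+1)tL\le\frac14\log n$, then $s(n,m)\le\beta+1/L+o(1)$.
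\end{lemma}

\begin{lemma}\label{lem:game}
The pair $(m,k-1)$ can be held to $2^{1-k}$. For all $t\ge1$ and $d\ge k-1$, the pair $(m,t)$ can be held to $\gamma(m,d)+2^{2dm^2-t}$.
\end{lemma}

We deduce the theorems first, and prove the two lemmas afterwards.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:window}]
Part 3 of Theorem~\ref{thm:main} was shown in \S\ref{sec:enum}. For part 2, apply the two lemmas with $t=k-1$, $L=\lceil2/\eps\rceil$ and $m\le(\log n)/(8kL)$. The lower bound is Lemma~\ref{lem:lex}.

Next let $m=\lfloor\kappa\log\log n\rfloor$ and $d=\lfloor(\log n)/m^4\rfloor$. With $t=3dm^2$ we have $(m+1)t=o(\log n)$. So Lemma~\ref{lem:reduce} applies for every fixed $L$, and $s(n,m)\le\gamma(m,d)+o(1)$. Deleting the lightest points of a distribution and renormalizing shows that
\[
\gamma(m,d)\le\gamma(m',d)+\frac{m-m'}m\qquad(1\le m'\le m).
\]
Taking $m'=\lfloor\kappa\log d\rfloor=m-O(\log m)$ gives the upper bound in the identity of Theorem~\ref{thm:window}. Lemma~\ref{lem:lex}, with $n$ a power of two, gives the lower bound.

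For $\kappa=1$, take instead $m'=\lceil\log d\rceil-1$. Then $d>2^{m'}$, so any $m'$ vectors of $\{0,1\}^d$ have two coordinates that are equal in each of them. Hence $\gamma(m',d)=0$ and $s(n,m)=o(1)$. By monotonicity this proves part 1 of Theorem~\ref{thm:main} and the case $\kappa\le1$.

Finally let $k=3$ and $\kappa>1$. Choose $\xi\in(0,1/2)$ with $\kappa(1-\rho(\xi))>1$, where $\rho$ is the binary entropy function. Decreasing $m$ by one if necessary, assume it is even. Greedily select vectors of weight $m/2$ in $\{0,1\}^m$ with pairwise distances in $[\xi m,(1-\xi)m]$. Each selection excludes at most $2\cdot2^{\rho(\xi)m}$ of at least $2^m/(m+1)$ vectors, so for large $n$ we obtain $\lceil\log n\rceil$ of them. Make them the columns of a matrix. Any two columns show each of the four patterns in at least $\xi m/2$ rows. Thus $s(n,m)\ge\gamma(m,\lceil\log n\rceil)\ge\xi/2$.
\end{proof}

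\subsection{From the Game to a Formula}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Fix a set $\Sigma$ of at most $m$ orders. Call two sets of variables \emph{separated} if, in each $\sigma\in\Sigma$, one of them entirely precedes the other. We find nested separated sets as in \cite[\S2]{GMT}.

Any set of size $2^{m+1}M$ contains two separated sets of size $M$. Indeed, start with two halves $A$ and $B$ and treat the orders one by one. If the first half of $A$ ends before the first half of $B$ does, keep the first half of $A$ and the second half of $B$. Otherwise exchange the roles.

Put $n'=(L+1)\lceil n^{2/3}\rceil$. By recursion, any $2^{(m+1)tL}n'$ variables contain a \emph{hierarchy}. This consists of disjoint cells $C_a$ of size $n'$, for $a\in\{0,1\}^{tL}$, such that $C_{p0}$ and $C_{p1}$ are separated for every proper prefix $p$. Here the \emph{block} $C_p$ is the union of the cells whose names begin with $p$. Extract disjoint hierarchies greedily. At most $n^{1/4}n'=o(n)$ variables remain, and they get negative unit clauses.

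Within a hierarchy, write $a=a_1\cdots a_L$ with $a_j\in\{0,1\}^t$. Let $a^{j,i}$ be $a$ with $a_j$ replaced by $i$. Split each cell into $L+1$ equal layers. On layer $L+1$ of $C_a$ put the formula of Corollary~\ref{cor:anchor}, with anchor $x_{a,L+1}$. For $j\le L$, let $x_{a,j}$ be any fixed variable in layer $j$ of $C_a$.

For a prefix $p=a_1\cdots a_{j-1}$, the orders of $\Sigma$ induce tree orders on the blocks $C_{pi}$, $i\in\{0,1\}^t$. Take a random choice that holds them to $\beta$. For each $x$ in layer $j\le L$ of $C_a$, draw $\nu$ from this distribution independently, and add the clause
\[
x\ \to\ \bigvee_{i\in\nu(a_j)}x_{a^{j,i},\,j+1}.
\]
Going through the layers from $L+1$ down to $1$ shows that zero is the only solution.

Call $x$ \emph{last} in $\sigma$ if its block $C_{pa_j}$ follows $C_{pi}$ for every $i\in\nu(a_j)$. For fixed $\sigma\in\Sigma$ these events are independent. The layer-$j$ variables of $C_p$ are spread equally over its $2^t$ blocks, so the expected number of last variables is at most $\beta n$. By Hoeffding's inequality and a union bound, we can fix the clauses so that every $\sigma\in\Sigma$ has at most $\beta n+o(n)$ last variables.

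Suppose that $x$ is not last, so some $C_{pi}$ with $i\in\nu(a_j)$ lies entirely after $x$. Follow implications from $x$ through $x_{a^{j,i},j+1}$ until an anchor is reached. The later steps change only $a_{j+1},\dots,a_L$. So the rest of the path, and the whole formula of that anchor, lie in $C_{pi}$. Set the path to $1$, and set all other variables outside that anchor's formula to $0$. This gives $x$ the wrong value and the variables before $x$ their correct values. What remains is the anchor's formula with the anchor set to $1$, which needs width more than $c_0n^{2/3}>\sqrt n$. Hence $x$ is not forced.

The layers numbered $L+1$ hold at most $n/L$ variables, and the lemma follows.
\end{proof}

\subsection{The Value of the Game}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
For $t=k-1$, let $\nu(i)$ be the set of Hamming neighbors of $i$. In a tree order, if $i$ follows its neighbor in coordinate $j$, then it follows every string that first differs from it in coordinate $j$. So only the last string scores, and the score is $2^{1-k}$.

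For the second claim, fix $m$ orders, indexed by $[m]$. By the minimax theorem, it suffices to answer each distribution $\omega$ on $[m]$ with one choice. For distinct strings $i,j$, let $P(i,j)\subseteq[m]$ be the set of orders in which $i$ follows $j$. Call $i$ \emph{strong} if every intersection of between $1$ and $k-1$ sets $P(i,j)$ has $\omega$-measure greater than $\gamma(m,d)$. Any other string $i$ has a set $\nu(i)$ that it follows with probability at most $\gamma(m,d)$. So it is enough to show that there are at most $2^{2dm^2}$ strong strings.

For strong $i$, define a partial function $f_i$ on the subsets of $[m]$ by $f_i(P(i,j))=1$ and $f_i(P(j,i))=0$ for all $j\ne i$. This is consistent, because $P(j,i)$ is the complement of $P(i,j)$ and any two sets $P(i,j),P(i,j')$ intersect. A set $X$ of strong strings \emph{shatters} a family $\mathcal A$ of subsets of $[m]$ if every map $\mathcal A\to\{0,1\}$ is a restriction of some $f_i$ with $i\in X$.

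No family $\{A_1,\dots,A_d\}$ of $d$ sets is shattered. Otherwise draw an order from $\omega$ and record which of $A_1,\dots,A_d$ contain it. This random vector takes at most $m$ values, and it shows each pattern on each $k-1$ coordinates with probability greater than $\gamma(m,d)$. That contradicts the definition of $\gamma$.

We finish with the halving argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}. Let $\sh(X)$ count the families shattered by $X$, so $1\le\sh(X)\le2^{dm}$ for nonempty $X$. For $A\subseteq[m]$ and a bit $b$, let $X_{A,b}=\{i\in X:f_i(A)=b\}$. Then
\[
\sh(X)\ge\sh(X_{A,0})+\sh(X_{A,1}).
\]
Indeed, a family shattered by either part omits $A$ and is shattered by $X$. If both parts shatter it, then $X$ also shatters it with $A$ added.

Encode a strong string $i$ as follows. Start with $X$ the set of all strong strings, and go through the sets $A\subseteq[m]$ in a fixed sequence. Let $b$ minimize $\sh(X_{A,b})$, with $b=0$ on ties. If $f_i(A)=b$, record $A$ and replace $X$ by $X_{A,b}$. The string $i$ stays in $X$ and each record at least halves $\sh(X)$, so at most $dm$ sets are recorded.

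Two strings $i\ne j$ with the same record would have identical runs. But at $A=P(i,j)$, exactly one of $f_i(A)$ and $f_j(A)$ equals $b$. So the encoding is injective, and there are at most $(2^m+1)^{dm}\le2^{2dm^2}$ strong strings.
\end{proof}

\section{Remarks}

Scheder \cite[Theorem 1.5]{Scheder} shows that there is $\eps_k>0$ such that $\E_\sigma2^{\Forced(F,\sigma)}\ge2^{(\lambda+\eps_k)n}$ for every unique $k$-CNF $F$, for $\omega(1)$-implication and large $n$. By Corollary~\ref{cor:top}, $\mathsf{dPPSZ}$ with any enumerable set and any admissible rule needs time $2^{(1-\lambda-o(1))n}$ in the worst case. So the bound of \cite{Rolf,Liu} is exact for this method, and the method is exponentially slower than the algorithm it derandomizes.

The same inequality shows that the top level of the staircase ends at $m=2^{\Theta(n)}$. Put $a=(\lambda+\eps_k)n-1$. A random order forces at least $a$ variables of $F$ with probability at least $2^{a-n}$. A set of $2^n$ random orders therefore fails on $F$ with probability at most $\exp(-2^a)$. There are only $2^{O(n^k)}$ formulas, so $s(n,2^n)\ge\lambda+\eps_k-o(1)$.

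Two questions remain. The first is the profile of $s(n,\kappa\log n)$, which rises from $2^{1-k}$ to $\lambda$ as $\kappa$ goes from $0$ to infinity. The second is the value $s(n,n!)$ of the best order. For $\tau$-implication with $1\ll\tau\ll\log n$, it lies asymptotically between $\lambda+\eps_k$ and the bound $2/k$ of \cite{PST}.

\end{document}
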